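# How Good Is the Best Query? Minimax Simple Regret for Dueling-Choice Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimization with dueling-choice bandits, a learner maximizes a non-convex function from noisy direct queries and noisy, biased comparisons, and is scored by the best point it has queried. We determine the minimax rate for this score, up to logarithmic factors, for isotropic kernels with a decreasing spectral density. It is polynomially faster than the optimal rate for recommending one point. For squared exponential kernels and Matérn kernels with $\nu\ge2$ in dimension $d$, the regret after $m$ direct queries is $\tilde O((\Phi/m)^{1/2+2/d})$, where $\Phi$ is the information gain of the region that comparisons cannot rule out. The exponent is optimal. The original guarantee was $\tilde O(\Phi/\sqrt m)$, and later work gives $\tilde O(\sqrt{\Phi/m})$. These results follow from one formula for the minimax regret of a list of $s$ candidates chosen after $n$ comparisons and $m$ direct queries. The formula also shows when combining the two kinds of query is polynomially better than using either alone.

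## 1 Introduction

Zeroth order non-convex optimization is expensive, and in many applications it is cheaper to compare two candidates than to evaluate one. Xu et al. (2019) introduced *dueling-choice bandits* to model this. The learner may query the target $f$ directly, or duel two points before a judge whose preferences approximate $f$. Performance is measured by the suboptimality of the best point queried. To know how much comparisons can buy, one needs the optimal rate for this regret. To our knowledge it has been unknown even without comparisons.

One might expect the answer to be $\sqrt{\Phi/m}$, for which kernel bandits have matching upper and lower bounds. Those lower bounds, however, concern a single recommended point. A query has two uses: it returns information, and it is an attempt at the optimum. We separate the two by asking for a *list* of $s$ points, scored by its best member. Lists are also of direct interest. A laboratory may consult experts, synthesize $s$ materials in one batch, assay them precisely, and keep the best.

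**Related Work.** Srinivas et al. (2010), Chowdhury and Gopalan (2017) and Xu et al. (2019) control the best query through the average regret. Kandasamy et al. (2019) use the best high-fidelity query as their criterion. For a recommended point, Vakili et al. (2021) obtain $\tilde O(\sqrt{\Phi/m})$ from direct queries, and Kayal et al. (2025) obtain it from unbiased comparisons with a known logistic link. Scarlett et al. (2017) give the corresponding lower bounds, and Bull (2011) gives the noiseless Matérn rate. Kim et al. (2026) point out that the average regret is a coarse bound on the best query, and that the best query cannot be recognized from noisy data.

The closest statistical result is due to Astete-Morales et al. (2016), who study the noisy quadratic $\|x-x^*\|^2$. They show that the best query of random search has regret about $m^{-2/d}$. They also show that adding extra random points to an evolution strategy gives $m^{-1/2-2/d}$, assuming a convergence rate for that strategy. The idea of using queries purely as attempts appears there. That work does not treat non-convex classes or minimax rates.

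Our main tool builds on Barvinok (2014), who composed Chebyshev polynomials with linear functionals to approximate convex bodies by polytopes. Fekete points are a standard way to control polynomials on arbitrary compact sets (Bloom et al., 2012). Elimination with local polynomials was used for noisy optimization by Wang et al. (2018).

**Our Contributions.**

- We determine the minimax regret of a list, up to logarithmic factors, jointly in the number of comparisons, the number of direct queries, the list size and the bias (Theorems 3 and 4). The algorithm needs neither the bias nor a link function.
- We deduce the minimax rate for the simple regret of Xu et al. (Corollary 5). For smooth kernels we improve their bound $\Phi/\sqrt m$ to $(\Phi/m)^{1/2+2/d}$, still with $\Phi$ restricted to a region determined by the comparisons (Theorem 6).
- We show that the two budgets can multiply. For Matérn kernels, the best directly queried point can be polynomially better than either kind of query achieves alone exactly when $\nu>2$ (Section 4).
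- We prove a multiscale extension of Barvinok's argument to non-polynomial functions (Lemma 1). It drives both the elimination rounds and the final list.

## 2 Background and Problem Setup

Let $\mathcal X\subseteq[0,1]^d$ be compact and nonempty. The target $f$ has maximum $f^*$ at a point $x^*$, and $\Delta(x)=f^*-f(x)$. A direct query at $x$ returns $f(x)+\varepsilon$, where $|\varepsilon|\le\eta$ and $\varepsilon$ has mean zero given the past.

**Comparison Probabilities.** A duel between $x$ and $x'$ is won by $x$ with probability $\Pr[x\succ x']$, independently of the past. The Borda function is $f_r(x)=\Pr[x\succ X']$, where $X'$ is drawn from a fixed distribution on $\mathcal X$.

**Connecting comparisons and direct queries.** We use the two assumptions of Xu et al. They involve an unknown function $f_c$ underlying the comparisons. Stars denote maxima.

**Assumption 1.** For all $x$, $\;|(f_c^*-f_c(x))-\Delta(x)|\le\zeta$.

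**Assumption 2.** For a known $L\ge1$ and all $x$, $\;(f_c^*-f_c(x))/L\le f_r^*-f_r(x)\le L(f_c^*-f_c(x))$.

Together they give
$$(\Delta-\zeta)/L\le f_r^*-f_r\le L(\Delta+\zeta).\tag{1}$$
We do not assume that $f_c$ or $f_r$ is smooth, or that preferences are transitive.

**Smoothness Assumptions.** The kernel is $\kappa(x,x')=\int e^{iw\cdot(x-x')}\varrho(|w|)\,dw$, where $\varrho$ is positive and non-increasing and $\kappa(x,x)=1$. Define the spectral tail
$$a(W)=\Big(\int_{|w|>W}\varrho(|w|)\,dw\Big)^{1/2}.$$
We assume that $a(W)$ decays at least as fast as some negative power of $W$. This covers the Matérn, squared exponential (SE), rational quadratic and powered exponential kernels.

The target lies in the unit ball $\mathcal F$ of the reproducing kernel Hilbert space (RKHS). Other norm bounds and domain sizes follow by rescaling. The ball consists of the real functions
$$g(x)=\int\phi(w)e^{iw\cdot x}\varrho(|w|)\,dw,\qquad \int|\phi|^2\varrho\le1.\tag{2}$$
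In particular $|g|\le1$. The information gain $\Phi_m(A)$ is the supremum of $\frac12\log\det(I+\eta^{-2}[\kappa(x_i,x_j)])$ over $x_1,\dots,x_m\in A$, with repetitions allowed.

**Budgets and Regrets.** An $(n,m,s)$-*algorithm* adaptively makes at most $n$ comparisons and $m$ direct queries. It then outputs a list $\mathcal L\subseteq\mathcal X$ of at most $s\ge1$ points, and its regret is $\Delta(\mathcal L)=\min_{x\in\mathcal L}\Delta(x)$.

In the cost model of Xu et al., a comparison costs $\lambda_c$, a direct query costs $\lambda_l\ge\lambda_c$, and the budget is $\Lambda$. Their simple regret $S(\Lambda)$ is the minimum of $\Delta$ over all points appearing in any query. We also consider $S^l(\Lambda)$, the minimum over directly queried points only.

Put $M=n+m+s+2$ and $J=\lceil\log_2M\rceil$. The positive constants $c,C$ depend only on $d,\kappa,L,\eta$ and, in lower bounds, on the volume of $\mathcal X$. We write $x\lesssim y$ for $x\le Cy\log^CM$, and $x\approx y$ when this holds in both directions. Division by zero gives $\infty$.

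## 3 Algorithm and Analysis

We first describe the point sets that the algorithm uses. We then give the algorithm for known $\zeta$, state the bounds, and remove the need to know $\zeta$.

### 3.1 The Polynomial Back End

Let $E\subset\mathbb R^d$ be compact and nonempty. The restrictions to $E$ of polynomials of degree at most $K$ form a space of dimension $D\le(K+1)^d$. A *Fekete set of degree $K$* is a set $X$ of $D$ points of $E$ that maximizes the absolute determinant of the evaluation matrix of a basis. By Cramer's rule its Lagrange polynomials are bounded by $1$ on $E$. Hence
$$\max_E|F|\le|X|\max_X|F|\qquad\text{whenever }\deg F\le K.\tag{3}$$

The next lemma says that a Fekete set nearly minimizes every function that polynomials approximate well. It needs no regularity of $E$.

**Lemma 1.** *Let $P:E\to[0,1]$ vanish at some $x_0\in E$. Let $k_1\le\dots\le k_H$ be integers. Suppose that for each $\ell$ some polynomial $p_\ell$ of degree at most $k_\ell$ satisfies $|P-p_\ell|\le4^{-\ell}$ on $E$. Let $X$ be a Fekete set of degree $K$ for $E$, and let $\mu\ge\log_2|X|+2$ be an integer. If*
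$$K\ge(10\mu+H)\sum_{\ell=1}^H2^{H-\ell}k_\ell,$$
*then $\min_XP<4^{1-H}$.*

Applying Barvinok's argument to $p_H$ alone would require degree about $2^Hk_H$. That loses a polynomial factor for every Matérn kernel. In Lemma 1, finer scales are charged less.

**Nets.** For $W\ge1$, cover $[0,1]^d$ by $\lceil W\rceil^d$ closed grid cells of side $1/W$. Let $N(A,W)\le(2W)^d$ count the cells that meet $A$. Let $\mathrm{Net}(A,W,K)$ be the union, over these cells $Q$, of a Fekete set of degree $K$ for $A\cap Q$. It has at most $N(A,W)(K+1)^d$ points.

Let $H_0$ be the least integer with $2^{2-H_0}\le1/(20L^2)$, and put $c_1=4^{-H_0-2}a(1)$. For $t\in(0,2]$, define the bandwidth $\omega(t)\ge1$ by
$$a(\omega(t))=c_1t.$$
It is decreasing in $t$. Write $\mathrm{osc}_Ag=\max_Ag-\min_Ag$.

**Lemma 2.** *For each $\theta\in(0,2]$ there is an explicit integer $K_\theta\le C\log^2(4/\theta)$ with the following property. Let $A\subseteq\mathcal X$ be compact, let $x\in A$, and let $g,g'\in\mathcal F$ have oscillation at most $\theta$ on $A$. Then some $z\in\mathrm{Net}(A,\omega(\theta),K_\theta)$ satisfies*
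$$|g(z)-g(x)|\le\frac{\theta}{20L^2}\quad\text{and}\quad|g'(z)-g'(x)|\le\frac{\theta}{20L^2}.$$

### 3.2 Optimization with Known $\zeta$

**Algorithm 1.** *Input:* $n,m,s,\zeta$. Set $A=\mathcal X$, $\theta=2$ and $C_0=12\max\{1,\eta^2\}$.

1. Let $\sigma=\theta/(20L^2)$, $X=\mathrm{Net}(A,\omega(\theta),K_\theta)$ and $R=\lceil C_0\sigma^{-2}\log M\rceil$.
2. Take the first case that applies.
   - If $\sigma\ge\zeta$ and $R|X|\le n/J$, duel each $z\in X$ against $R$ independent copies of $X'$. Let $y(z)$ be its fraction of wins.
   - If $R|X|\le m/J$, query each $z\in X$ directly $R$ times. Let $y(z)$ be the mean.
   - Otherwise go to Step 5.
3. Let $X^+=\{z\in X:\ y(z)\ge\max_Xy-4L\sigma\}$.
4. Replace $A$ by
$$\{x\in A:\ g(x)\le\max_{X^+}g+\sigma\ \text{ for all }g\in\mathcal F\text{ with }\mathrm{osc}_Ag\le\theta\}.$$
Halve $\theta$ and return to Step 1.
5. Let $N=N(A,\omega(\theta))$. If $N>s$, output any point of $A$. Otherwise output $\mathrm{Net}(A,\omega(\theta),K)$ for the largest $K$ with $N(K+1)^d\le s$.

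**The Two Uses of a Net.** Steps 1–4 sample a small net many times. They maintain a set $A$ that contains $x^*$ and on which $\Delta\le\theta$. Step 4 keeps the points that smooth functions cannot separate from the good net points. Nothing is fitted to the feedback, so the Borda function may be rough.

Step 5 lays down a net of much higher degree and samples nothing. An ordinary grid would not be enough here. We know that $f$ varies little on $A$, but its curvature there need not be small, and its gradient at $x^*$ need not vanish.

### 3.3 Theoretical Analysis

Define
$$b(W)=\min\Big\{\sqrt{W^d/m},\ \zeta+\sqrt{W^d/n}\Big\},$$
$$\Psi(n,m,s)=\sup_{W\ge1}\ \min\{a(W),b(W)\}\cdot\min\{1,\,W^2s^{-2/d}\}.\tag{4}$$

Think of a peak of width $1/W$. Its height can be about $a(W)$ without violating the norm bound, and about $b(W)$ without being detected. The last factor is the fraction of that height lost by the nearest of $s$ blind attempts.

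**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 is an $(n,m,s)$-algorithm, and $\Delta(\mathcal L)\lesssim\Psi(n,m,s)$ with probability at least $1-M^{-4}$. The same bound holds in expectation.*

**Theorem 4.** *Suppose that $\mathcal X$ has positive volume. For every $(n,m,s)$-algorithm, even one that knows $\zeta$, there is an instance satisfying Assumptions 1 and 2 on which*
$$\Delta(\mathcal L)\ge c\,\Psi(n,m,s)/\sqrt{\log M}$$
*with probability at least $1/2$.*

**Corollary 5.** *Suppose that $\mathcal X$ has positive volume. Let $n=\lfloor\Lambda/\lambda_c\rfloor$ and $m=\lfloor\Lambda/\lambda_l\rfloor\ge4$. The minimax expected regrets satisfy*
$$S(\Lambda)\approx\Psi(n,m,n),\qquad S^l(\Lambda)\approx\Psi(n,m,m).$$
*If comparisons are not allowed, both are $\approx\Psi(0,m,m)$.*

The next bound depends on the instance. Let $\beta=\nu/(2\nu+d)$ for a Matérn kernel of smoothness $\nu$, and let $\beta=1/2$ for the SE kernel.

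**Theorem 6.** *Let $\kappa$ be SE, or Matérn with $\nu\ge2$, and let $m\ge1$. Put*
$$\xi=C\zeta+Cn^{-\beta}\log^CM,\qquad\mathcal H=\{x:\Delta(x)\le\xi\},\qquad\Phi=\Phi_m(\mathcal H).$$
*Under Assumptions 1 and 2, with probability at least $1-M^{-4}$, Algorithm 1 satisfies*
$$\Delta(\mathcal L)\lesssim\sqrt{\Phi/m}\ \min\{1,(\Phi/s)^{2/d}\}.$$
*In particular, taking $s=m$ and querying the list gives a best direct query with regret $\lesssim(\Phi/m)^{1/2+2/d}$, using at most $2m$ direct queries.*

**Remarks.**

1. The exponent $1/2+2/d$ cannot be increased. For the SE kernel $\Phi$ is polylogarithmic (Srinivas et al., 2010), while Theorem 4 gives the lower bound $m^{-1/2-2/d}$ up to logarithms when $n=0$.
2. There is no conflict with Scarlett et al. (2017), whose setting is $s=1$. The learner reaches a very good point without knowing which of its points it is. Formula (4) measures what that distinction is worth.
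3. Theorem 4 applies to any algorithm that queries at most $s$ distinct points. Repeatedly sampling a small design therefore cannot reach the rates of Corollary 5.

*Proof Sketch.* Elimination stops at a level $\theta\lesssim b(\omega(\theta))$. Lemma 1 is then applied to $P=\Delta/\theta$ on the cell containing $x^*$. To reach regret $\epsilon$, each scale $t\in[\epsilon,\theta]$ requires about $\omega(t)^d(t/\epsilon)^{d/2}$ list points. The most demanding scale gives (4). The lower bound hides a peak of the corresponding width at a random location. Full proofs are in the appendix.

### 3.4 Optimization with Unknown $\zeta$

**Algorithm 2.** *Input:* $n,m,s$. Put $J'=J+2$, $n'=\lfloor n/(2J')\rfloor$, $m'=\lfloor m/(2J')\rfloor$ and $s'=\max\{1,\lfloor s/J'\rfloor\}$.

1. For each guess $\hat\zeta\in\{2,1,\dots,2^{-J}\}$, run Algorithm 1 on $(n',m',s',\hat\zeta)$, keeping the original $M$ and $J$.
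2. If $s\ge J'$, output the union of the lists.
3. Otherwise there are at most $J'$ candidates. At each, estimate $f$ from $m'$ direct queries and $f_r$ from $n'$ duels. Use the estimate $0$ when there are no samples.
4. Let $\tau_l=\sqrt{C_0\log M/m'}$, or $\tau_l=1$ if $m'=0$. Keep the candidates whose estimate of $f$ is within $2\tau_l$ of the largest. Output the kept candidate with the largest estimate of $f_r$.

**Corollary 7.** *Theorems 3 and 6 hold for Algorithm 2, which is not given $\zeta$. The rates in Corollary 5 are therefore attained without knowing $\zeta$.*

### 3.5 Comparison with COMP-GP-UCB

The COMP-GP-UCB algorithm of Xu et al. has the guarantee $\tilde O(\Phi_m(\mathcal H^\gamma)/\sqrt m)$. In our notation $\mathcal H^\gamma=\{f_r\ge f_r^*-L\zeta-4\gamma\}$, where $\gamma$ is a tuning parameter. By (1), our set $\mathcal H$ lies in $\mathcal H^\gamma$ for $\gamma=L\xi/4$. This value is $O(\zeta)$ once comparisons are plentiful, which is the order they recommend.

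Their analysis applies an RKHS confidence bound to $f_r$, whereas ours uses only (1). Their algorithm does not need the budget in advance. Ours can be run on doubling budgets, since $S$ and $S^l$ never increase. We count queries only, and make no claim about running time.

## 4 Rates for Common Kernels

Let $u=\min\{1,\ m^{-\beta},\ \zeta+n^{-\beta}\}$.

For a Matérn kernel, $a(W)$ has order $W^{-\nu}$ and crosses $b(W)$ at order $W=u^{-1/\nu}$. The expression in (4) increases up to the crossing. Beyond it, the expression has order $W^{-\nu}\min\{1,W^2s^{-2/d}\}$, whose behavior changes at $\nu=2$. For the SE kernel, only $W\le C\sqrt{\log M}$ matters. This gives the following minimax rates, up to logarithms.

| Kernel | List, $\Psi(n,m,s)$ | Best query, $n=0$ | One point, $n=0$ |
|---|---|---|---|
| SE | $u\,s^{-2/d}$ | $m^{-1/2-2/d}$ | $m^{-1/2}$ |
| Matérn, $\nu\ge2$ | $\min\{u,\ u^{1-2/\nu}s^{-2/d}\}$ | $m^{-\frac{\nu(d+4)}{d(2\nu+d)}}$ | $m^{-\frac{\nu}{2\nu+d}}$ |
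| Matérn, $\nu\le2$ | $\min\{u,\ s^{-\nu/d}\}$ | $m^{-\nu/d}$ | $m^{-\frac{\nu}{2\nu+d}}$ |

**Direct queries only.** For smooth kernels, the best query multiplies the usual exponent by $1+4/d$. In dimension two this triples it. For $\nu\le2$, noisy queries achieve the noiseless rate $m^{-\nu/d}$, and feedback is not needed for it, since $\Psi(0,0,m)$ has the same order.

**Cost Ratio.** Take $\nu>2$, $\zeta=0$ and $m\le n\le m^{(2\nu+d)/d}$. Then
$$S^l(\Lambda)\approx n^{-\frac{\nu-2}{2\nu+d}}\;m^{-2/d}.$$
Direct queries alone give this expression with $n$ replaced by $m$. Comparisons alone, followed by one direct query at the winner, give $n^{-\nu/(2\nu+d)}$. When $\log n/\log m$ lies strictly inside the stated range, the combination beats both by a polynomial factor. The comparisons supply information and the direct queries supply attempts.

For $\nu\le2$ the rate is $\min\{\zeta+n^{-\beta},m^{-\nu/d}\}$. This is the better of the two separate rates, so combining gains nothing in the worst case.

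**Bias.** For $\nu>2$, biased comparisons remain useful at accuracies far below their bias. With enough comparisons, no direct queries and $\zeta^{-d/\nu}\le s$, a list has regret $\approx\zeta^{1-2/\nu}s^{-2/d}$ for $\zeta\le1$. Without feedback the rate is $s^{-2/d}$.

## 5 Conclusion

We determined the minimax simple regret of dueling-choice bandits up to logarithmic factors, as a case of a general trade-off between comparisons, direct queries and list size. The rate is polynomially faster than the rate for a recommended point, and for smooth functions the two kinds of query reinforce each other. Our bounds are for fixed dimension, and the powers of the logarithms grow with $d$. Removing these logarithms and finding a practical acquisition rule with the same rate remain open.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $T_r$ be the Chebyshev polynomial of degree $r$. It is bounded by $1$ on $[-1,1]$, and $T_r(z)\ge\frac12(z+\sqrt{z^2-1})^r$ for $z\ge1$. We also need
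$$|T_r(z)|\le e^{r\sqrt{2y}}\quad\text{for complex }z\text{ within distance }y\text{ of }[-1,1].\tag{5}$$
To see this, write $z=\cos(\varphi+i\tau)$. Then $2\cosh\tau=|z-1|+|z+1|\le2+2y$, so $\tau^2\le2y$. Finally, $|T_r(z)|\le e^{r|\tau|}$.

**A peak at $x_0$.** Put $t=4^{-H}$, $r=2^H\mu$ and $Z=1+3t-p_H$. On $E$ we have $0\le Z\le1+4t$. Wherever $P\ge4t$ we have $Z\le1$, so $|T_r(Z)|\le1$ there. At $x_0$ we have $Z\ge1+2t$. Since $1+y\ge2^y$ on $[0,1]$,
$$T_r(Z(x_0))\ge\tfrac12(1+2^{1-H})^r\ge\tfrac12\,4^\mu\ge8|X|^2.$$

**Reducing its degree.** Put $p_0=0$ and $q_\ell=p_\ell-p_{\ell-1}$. Then $\deg q_\ell\le k_\ell$, and $|q_\ell|\le5\cdot4^{-\ell}$ on $E$. Expand
$$G(z_1,\dots,z_H)=T_r\Big(1+3t-\sum_{\ell=1}^Hz_\ell q_\ell(x)\Big)=\sum_\alpha c_\alpha(x)z^\alpha.$$
Each $c_\alpha$ is a constant multiple of $\prod_\ell q_\ell^{\alpha_\ell}$, and $\sum_\alpha c_\alpha=T_r(Z)$. Let
$$D_\ell=10\mu\,2^{H-\ell}+H,\qquad F=\sum_{\alpha:\ \alpha_\ell\le D_\ell\text{ for all }\ell}c_\alpha.$$
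Then $\deg F\le\sum_\ell D_\ell k_\ell\le K$. We claim that $|F-T_r(Z)|\le1$ on $E$.

Fix $x\in E$. Group the omitted indices $\alpha$ by the largest $\ell$ with $\alpha_\ell>D_\ell$. In group $\ell$, the exponents $\alpha_1,\dots,\alpha_{\ell-1}$ are unrestricted. The sum over this group is therefore a sum of distinct coefficients of
$$G_\ell(z_\ell,\dots,z_H)=G(1,\dots,1,z_\ell,\dots,z_H),$$
each with exponent of $z_\ell$ greater than $D_\ell$.

On the torus $|z_\ell|=\dots=|z_H|=2$, the argument of $T_r$ differs from $Z(x)$ by at most $3\sum_{j\ge\ell}5\cdot4^{-j}\le20\cdot4^{-\ell}$. It is thus within $24\cdot4^{-\ell}$ of $[-1,1]$. By (5) and $\sqrt{48}<10\log2$,
$$|G_\ell|\le2^{10\mu2^{H-\ell}}=2^{D_\ell-H}\quad\text{on the torus}.$$
By Cauchy's estimate, the coefficient with exponents $\alpha_\ell,\dots,\alpha_H$ has modulus at most $2^{D_\ell-H}2^{-(\alpha_\ell+\dots+\alpha_H)}$. Group $\ell$ therefore contributes at most
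$$2^{D_\ell-H}\cdot2^{-D_\ell}\cdot2^{H-\ell}=2^{-\ell}.$$
Summing over $\ell$ proves the claim.

**Conclusion.** Suppose that $P\ge4t$ on all of $X$. Then $|F|\le2$ on $X$, and (3) gives $|F(x_0)|\le2|X|$. This contradicts $F(x_0)\ge8|X|^2-1$. ∎

### A.2 Proof of Lemma 2

**Lemma 8.** *Let $t\in(0,2]$ and let $Q$ be a cube of side $1/W$. On $Q$, every $g\in\mathcal F$ is within $4^{-H_0-1}t$ of a polynomial of degree at most*
$$k(t,W)=\big\lceil e\sqrt d\,\omega(t)/W+\log_2(1/(c_1t))\big\rceil.$$

*Proof.* By Cauchy–Schwarz, the frequencies $|w|>\omega(t)$ contribute at most $a(\omega(t))=c_1t$ to (2). For the other frequencies, expand $e^{iw\cdot x}$ to order $k=k(t,W)$ about the center of $Q$. With $y=\sqrt d\,\omega(t)/(2W)$, the remainder is at most
$$\frac{y^{k+1}}{(k+1)!}\le\Big(\frac{ey}{k+1}\Big)^{k+1}\le2^{-k}\le c_1t.$$
Integrate, using $\int|\phi|\varrho\le1$, and take real parts. The total error is at most $2c_1t\le4^{-H_0-1}t$. ∎

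Now let $k=k(\theta,\omega(\theta))\le C\log(4/\theta)$. Define $K_\theta$ as the least positive integer $K$ with
$$K\ge\big(10\lceil d\log_2(K+1)\rceil+20+H_0\big)\,2^{H_0+1}k.$$
Then $K_\theta\le Ck\log(2k)\le C\log^2(4/\theta)$.

Let $Q$ be a cell containing $x$, and put $E=A\cap Q$. The functions $v=(g-g(x))/\theta$ and $v'=(g'-g'(x))/\theta$ map $E$ into $[-1,1]$. By Lemma 8, each is within $4^{-H_0-1}$ of a polynomial of degree at most $k$.

Hence $P=(v^2+v'^2)/2$ maps $E$ into $[0,1]$, vanishes at $x$, and is within $4^{-H_0}$ of a polynomial of degree at most $2k$. Apply Lemma 1 with $H=H_0$, using this polynomial for every $\ell$. We obtain a net point $z$ with $P(z)<4^{1-H_0}$. So $|v(z)|$ and $|v'(z)|$ are at most $2^{2-H_0}\le1/(20L^2)$. ∎

### A.3 Elimination and the Final List

Number the rounds $j=0,1,\dots$. Round $j$ has $\theta=2^{1-j}$ and $R\ge4^j$, so it makes queries only if $4^j\le M$. Thus at most $J$ rounds make queries, both budgets are respected, and the final level satisfies $\theta\ge M^{-1/2}$. The set $A$ stays compact. It also stays nonempty, since the new $A$ contains $X^+$.

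By the Azuma–Hoeffding inequality, each estimate $y(z)$ is within $\sigma$ of its target, $f(z)$ or $f_r(z)$, except with conditional probability $M^{-5}$. There are at most $M$ estimates. Below we work on the event that all are accurate, which has probability at least $1-M^{-4}$.

**Lemma 9.** *At the start of every round, $x^*\in A$ and $\Delta\le\theta$ on $A$.*

*Proof.* This holds initially because $|f|\le1$. Assume that it holds at the start of a round that makes queries, and let $h\in\{f,f_r\}$ be the function sampled. Comparisons are used only when $\sigma\ge\zeta$. So in either case (1) gives
$$\Delta/L-\sigma\le h^*-h\le L(\Delta+\sigma).$$
Since $\mathrm{osc}_Af\le\theta$, Lemma 2 provides $z^*\in X$ with $\Delta(z^*)\le\sigma$.

If $z\in X$ has $\Delta(z)\le\sigma$, then $\max_Xy-y(z)\le h^*-h(z)+2\sigma\le4L\sigma$, so $z\in X^+$. Conversely, if $z\in X^+$, then
$$h^*-h(z)\le h^*-h(z^*)+4L\sigma+2\sigma\le8L\sigma,$$
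and so $\Delta(z)\le9L^2\sigma$.

Let $g\in\mathcal F$ have $\mathrm{osc}_Ag\le\theta$. Apply Lemma 2 to $f$ and $g$ at $x^*$. It gives $z\in X$ with $\Delta(z)\le\sigma$ and $g(x^*)\le g(z)+\sigma$. This $z$ lies in $X^+$, so $x^*$ survives Step 4.

If $x$ survives Step 4, take $g=-f$. This gives $\Delta(x)\le\max_{X^+}\Delta+\sigma\le10L^2\sigma=\theta/2$. ∎

From now on, $A$, $\theta$ and $N$ denote the values in Step 5. In the last round $R|X|\lesssim N/\theta^2$, and neither kind of query was made. Therefore
$$m\theta^2\lesssim N,\qquad\text{and either}\quad\theta\le C(\zeta+1/M)\quad\text{or}\quad n\theta^2\lesssim N.\tag{6}$$
The term $1/M$ is included for use in Section A.7.

**Lemma 10.** *There is a factor $1\le\Gamma\le C\log^CM$ with the following property. For an integer $H\ge1$, put*
$$\Xi_H=\max_{1\le\ell\le H}2^{H-\ell}\,\frac{\omega(4^{-\ell}\theta)}{\omega(\theta)}.$$
*If $s\ge\Gamma N\,\Xi_H^d$, then $\Delta(\mathcal L)\le4^{1-H}\theta$.*

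*Proof.* Since $\Xi_H\ge2^{H-1}$, the hypothesis forces $H\le J+1$. Let $Q$ be a cell containing $x^*$. Put $E=A\cap Q$ and $P=\Delta/\theta$. By Lemma 9, $P$ maps $E$ into $[0,1]$ and vanishes at $x^*$. Lemma 8 supplies the polynomials for Lemma 1, with degrees
$$k_\ell=k(4^{-\ell}\theta,\omega(\theta))\le C\log M\cdot\frac{\omega(4^{-\ell}\theta)}{\omega(\theta)}.$$
The Fekete sets in Step 5 have at most $s$ points, so we may take $\mu=J+2$. The degree required by Lemma 1 is then some $K_*\le C\,\Xi_H\log^3M$.

If $\Gamma$ is a large enough multiple of $\log^{3d}M$, then $N(K_*+1)^d\le s$. So Step 5 uses a degree $K\ge K_*$, and Lemma 1 applies. ∎

### A.4 Proof of Theorem 3

Since $N\le(2\omega(\theta))^d$, (6) gives $\theta\lesssim b(\omega(\theta))$. For $t\le\theta$ we have $a(\omega(t))=c_1t$ and $b(\omega(t))\ge b(\omega(\theta))$. Taking $W=\omega(t)$ in (4), we find a factor $\Gamma_1\lesssim1$ such that
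$$t\,\min\{1,\ \omega(t)^2s^{-2/d}\}\le\Gamma_1\Psi\qquad\text{for all }t\in(0,\theta].\tag{7}$$

Let $\epsilon=4\Gamma^{2/d}\Gamma_1\Psi$. If $\theta<4\epsilon$ we are done, because $\mathcal L\subseteq A$. Otherwise let $H\ge1$ be the largest integer with $4^{-H}\theta\ge\epsilon$.

For $1\le\ell\le H$, the number $t=4^{-\ell}\theta$ exceeds $\Gamma_1\Psi$. So (7) gives $t\,\omega(t)^2\le\Gamma_1\Psi s^{2/d}$, and therefore
$$2^{H-\ell}\omega(t)\le\omega(t)\sqrt{t/\epsilon}\le\tfrac12(s/\Gamma)^{1/d}.$$
It follows that $\Gamma N\,\Xi_H^d\le s$. Lemma 10 now yields $\Delta(\mathcal L)\le4^{1-H}\theta<16\epsilon$.

Taking $W=1$ in (4) shows that $\Psi\ge cM^{-5/2}$. Since $\Delta\le2$, the failure event adds at most $2M^{-4}\le C\Psi$ to the expectation. ∎

### A.5 Proof of Theorem 4 and Corollary 5

Fix a smooth radial probability density $\chi$ supported in the unit ball, and let $\psi(x)=\int e^{iw\cdot x}\chi(w)\,dw$. This is a real Schwartz function with $|\psi|\le1=\psi(0)$. Its Hessian at $0$ is negative definite, and $\psi<1$ away from $0$. Hence
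$$1-\psi(x)\ge c\min\{1,|x|^2\}.\tag{8}$$

**Choice of scale.** Let $W_0$ attain at least half the supremum in (4). Then $a(W_0)\ge cM^{-5/2}$. By the polynomial decay of $a$, some integer $I\le C\log M$ satisfies $a(2^IW_0)^2\le a(W_0)^2/2$.

One of the $I$ dyadic shells between $W_0$ and $2^IW_0$ therefore has spectral mass at least $a(W_0)^2/(2I)$. Let $W\ge W_0$ be its inner radius. Since $\varrho$ is non-increasing,
$$W^d\varrho(W)\ge c\,a(W_0)^2/\log M.$$

**The instances.** For a small constant $c_2$ and $z\in\mathcal X$, put
$$t=\frac{c_2\min\{a(W_0),b(W_0)\}}{\sqrt{\log M}},\qquad f_z(x)=t\,\psi(W(x-z)).$$
The function $f_z$ has the form (2) with $\phi(w)=tW^{-d}\chi(w/W)e^{-iw\cdot z}/\varrho(|w|)$. Moreover $\int|\phi|^2\varrho\le Ct^2/(W^d\varrho(W))\le1$. So $f_z\in\mathcal F$, and its maximum is $t$, attained at $z$.

We may assume $t\le\min\{1/8,\eta/4\}$. A direct query returns $\pm\eta/2$ with mean $f_z(x)$. Comparisons follow $\Pr[x\succ x']=\frac12+f_c(x)-f_c(x')$, where $f_c=0$ if $2t\le\zeta$ and $f_c=f_z$ otherwise. Assumption 1 holds in both cases. Assumption 2 holds because $f_r-f_c$ is constant.

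Since $t\le c_2b(W)$, we have $mt^2\le c_2^2W^d$. If $f_c=f_z$, then $\zeta<2t$. Taking $c_2\le1/4$, we then also have $nt^2\le4c_2^2W^d$.

**The peak is not detected.** Let $\mathbb P_z$ be the law of the whole interaction, including the output. Let $\mathbb P_0$ be the law when $f=f_c=0$. Every observation is Bernoulli with parameter in $[1/4,3/4]$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le C\,\mathbb E_0\Big[\sum_{\text{direct}}f_z(x_i)^2+\sum_{\text{duels}}\big(f_c(x_i)^2+f_c(x_i')^2\big)\Big].$$

Let $z$ be uniform on $\mathcal X$. For each fixed $x$, the average of $f_z(x)^2$ is at most $Ct^2W^{-d}$. So the average divergence is at most $Cc_2^2$, which is at most $1/8$ for small $c_2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

**The list misses it.** Choose $\rho=cs^{-1/d}$ so that $s$ balls of radius $\rho$ have total volume at most $\mathrm{vol}(\mathcal X)/4$. Under $\mathbb P_0$ the list is independent of $z$, so it comes within $\rho$ of $z$ with probability at most $1/4$.

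Hence, for some $z$, the list stays at distance at least $\rho$ from $z$ with $\mathbb P_z$-probability at least $1/2$. On that event, (8) gives
$$\Delta(\mathcal L)\ge ct\min\{1,W^2\rho^2\}\ge c\Psi/\sqrt{\log M}.$$
This proves Theorem 4. ∎

**Proof of Corollary 5.** Changing $n$, $m$ or $s$ by a constant factor changes $\Psi$ by at most a constant factor.

For the upper bounds, run Algorithm 1 with $\lfloor n/4\rfloor$ comparisons and $\lfloor m/4\rfloor$ direct queries. This costs at most $\Lambda/2$. For $S$, take $s=\lfloor n/2\rfloor$ and enter each list point in a duel. For $S^l$, take $s=\lfloor m/2\rfloor$ and query each list point directly.

For the lower bounds, an algorithm with budget $\Lambda$ makes at most $n$ queries, of which at most $m$ are direct. Its queried points form a list of size at most $2n$, and its directly queried points form a list of size at most $m$. Apply Theorem 4. The case without comparisons is the same. ∎

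### A.6 Proof of Theorem 6

For a Matérn kernel, $\omega(t)$ lies between two constant multiples of $t^{-1/\nu}$. For the SE kernel, $1\le\omega(t)\le C\sqrt{\log(4/t)}$. Since $\nu\ge2$, in both cases $\Xi_H\le C2^H\sqrt{\log M}$ for $H\le J$.

Apply Lemma 10 with the largest $H$ that this bound permits. If there is none, then $s\lesssim N$ and we use $\mathcal L\subseteq A$. Either way,
$$\Delta(\mathcal L)\lesssim\theta\min\{1,(N/s)^{2/d}\}.\tag{9}$$

By (6) and $N\le(2\omega(\theta))^d$, we have $\theta\le\xi$. Lemma 9 then gives $A\subseteq\mathcal H$, so $\Phi\ge\Phi_m(A)\ge c$.

For the SE kernel, $N\lesssim1$, and (6) gives $\theta\lesssim m^{-1/2}$. The theorem follows from (9).

For a Matérn kernel, write $N_t=N(A,\omega(t))$. We claim that
$$\Phi\ge c\min\{N_t,\ mt^2\}\qquad\text{for all }t\in(0,2].\tag{10}$$
The proof uses a standard Fourier bound for kernel matrices (Narcowich and Ward, 1991).

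Put $W=\omega(t)$, and color the cells by their indices modulo a large constant $D$. Some color class gives at least $D^{-d}N_t$ points $x_i\in A$ at mutual distance at least $(D-1)/W$. Since $\varrho(|w|)\ge c\varrho(W)\chi(w/W)$,
$$[\kappa(x_i,x_j)]\succeq cW^d\varrho(W)\,[\psi(W(x_i-x_j))]\succeq c't^2I.$$
The second step uses two facts. The matrix $[\psi(W(x_i-x_j))]$ has unit diagonal, and its off-diagonal absolute row sums are at most $1/2$ when $D$ is large. Also, $W^d\varrho(W)\ge cW^{-2\nu}\ge ct^2$.

Take $N'=\min\{m,\lceil D^{-d}N_t\rceil\}$ of these points and repeat each $\lfloor m/N'\rfloor$ times. This gives
$$\Phi\ge\tfrac{N'}2\log(1+cmt^2/N')\ge c\min\{N',mt^2\},$$
which implies (10) because $t\le2$.

By (6) and (10) at $t=\theta$, we have $\theta\lesssim\sqrt{\Phi/m}$. Now let
$$t=\max\big\{\theta,\ \min\{2,\ C\sqrt{\Phi/m}\}\big\}$$
with $C$ large, so that $t\lesssim\sqrt{\Phi/m}$. Then $N_t\le C\Phi$. This follows from (10) if $t\ge C\sqrt{\Phi/m}$, and otherwise from $t=2$ and $N_2\le C$.

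Each cell at level $t$ meets at most $C(\omega(\theta)/\omega(t))^d\le C(t/\theta)^{d/2}$ cells at level $\theta$. Thus $N\le C(t/\theta)^{d/2}\Phi$, and
$$\theta N^{2/d}\le Ct\,\Phi^{2/d}\lesssim\sqrt{\Phi/m}\;\Phi^{2/d}.$$
Substituting both bounds into (9) proves the theorem. ∎

### A.7 Proof of Corollary 7

Every run respects its budgets, whatever its guess. In total there are at most $M$ estimates based on samples, so all are accurate with probability at least $1-M^{-4}$.

Consider the smallest guess $\hat\zeta\ge\min\{\zeta,2\}$. It satisfies $\hat\zeta\le2\zeta+1/M$. Since $\sigma<2$ always, this run uses comparisons only when $\sigma\ge\zeta$. So Lemma 9 holds for it.

Each of $n'+1$, $m'+1$ and $s'$ is at least a $1/(2J')$ fraction of the corresponding original parameter. Hence (6) and Lemma 10 hold for this run with the original $n,m,s,\zeta$, at the cost of further logarithmic factors. The proofs in Sections A.4 and A.6 use nothing else about the algorithm. So this run's list obeys both theorems, which settles the case $s\ge J'$.

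Suppose now that $s<J'$, and let $\Delta_0$ be the gap of the best candidate. The estimates of $f$ have error at most $\tau_l\lesssim m^{-1/2}$. The estimates of $f_r$ have error at most some $\tau_c\lesssim n^{-1/2}$.

The best candidate is kept in Step 4. So the output $\hat x$ satisfies $\Delta(\hat x)\le\Delta_0+4\tau_l$. By (1), it also satisfies $\Delta(\hat x)\le L^2(\Delta_0+\zeta)+2L\tau_c+\zeta$. Therefore
$$\Delta(\hat x)\lesssim\Delta_0+\min\{1,b(1)\}.$$
Since $s<J'$, taking $W=1$ in (4) shows that the last term is $\lesssim\Psi$. It is also at most $m^{-1/2}$, which is within the bound of Theorem 6 because $\Phi\ge c$. ∎
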